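# Optimal Selective Inference for Clustering Under Unknown Covariance, in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Gao (2026) gave an exact selective test for a difference between two estimated clusters when the covariance matrix is unknown. Their test needs more observations than features, and it was not known how much power any such test can have. We answer this question for two clusters in two ways. First, we construct a selective test that is valid in any dimension, and prove that it nearly matches *every* exact selective test after *any* clustering algorithm. The competitor may know all parameters up to a rotation of the features and a permutation of the observations. For bounded condition number and effective signal strength, it gains only $O(n^{2/3}\log(np))$ in log $p$-value, a quantity whose natural scale is $n$. Second, when $p/n\to\gamma\in(0,1)$, we find the sharp minimax detection threshold over all covariance matrices. Below it, no clustering algorithm and valid test have worst-case power asymptotically above the level. Above it, our test, applied after a clustering such as balanced 2-means, gives exponentially small $p$-values with the optimal exponent.

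## 1 Introduction

Cell types and patient subgroups are often defined by clustering, and then compared on the measurements that defined them. The features are correlated in unknown ways, and they may outnumber the observations. When a valid test fails to reject in this setting, the analyst needs to know whether a better test would have succeeded.

Consider the model
$$\mathbf X\sim\mathcal{MN}_{n\times p}(\boldsymbol\mu,\mathbf I_n,\boldsymbol\Sigma),\tag{1}$$
with $\boldsymbol\mu$ and $\boldsymbol\Sigma\succ0$ unknown. An algorithm returns clusters $\hat{\mathcal C}_1,\hat{\mathcal C}_2$, and we test
$$H_0':\ \boldsymbol\mu_i=\boldsymbol\mu_{i'}\quad\text{for all }i,i'\in\hat{\mathcal C}_1\cup\hat{\mathcal C}_2.\tag{2}$$
A $p$-value $p'$ is *valid* if, for every pair $C_1,C_2$, every null parameter and every $\alpha$,
$$\mathbb P(p'\le\alpha\mid\hat{\mathcal C}_1=C_1,\ \hat{\mathcal C}_2=C_2)\le\alpha.\tag{3}$$
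It is *exact* if equality holds.

As an example, take two equally likely groups at Mahalanobis distance $\Delta$, with $n=2p$ large. If $\boldsymbol\Sigma$ is known, the groups become detectable at $\Delta\approx1.68$. We show that if $\boldsymbol\Sigma$ is unknown, there are covariance matrices that hide them from every valid test until $\Delta\approx11.0$. Yet a single test, valid for all $\boldsymbol\Sigma$, attains the second threshold in the worst case and the first when $\boldsymbol\Sigma$ happens to be spherical. The attainable power thus depends strongly on the unknown covariance, and a good test must adapt to it.

Our main result, Theorem 3.1, shows that such adaptation is possible. Chen and Gao (2026) condition on the sample covariance and use Hotelling's $T^2$. That statistic measures how much of the cluster contrast lies in the span of all principal components. We instead measure how much lies in each of about $n^{2/3}$ *bands* of consecutive principal components. These band lengths carry nearly all of the information, whatever the spectrum of a well-conditioned $\boldsymbol\Sigma$ and whatever the direction of the mean difference. Theorem 4.2 then computes how much information there is in the worst case.

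### 1.1 Related work

Selective tests after clustering were developed by Gao et al. (2024) and Chen and Witten (2023) for a known covariance, and by Yun and Barber (2023) for an unknown scalar variance. González-Delgado et al. (2023) study plug-in estimates. Our starting point is the polar test of Chen and Gao (2026). These papers assess power by simulation. The optimality theory of Fithian et al. (2014) covers one-parameter hypotheses, and we borrow its completeness argument.

Exact tests based on rotating the rows, including for $p>n$, go back to Läuter et al. (1998) and Langsrud (2005). SigClust (Liu et al., 2008) is an approximate test for clusters in high dimensions. For groups fixed in advance, Li et al. (2020) adapt within a family of ridge versions of $T^2$. We compete with all exact tests, given an arbitrary selection rule. Our criterion follows Bahadur (1967). Our statistic follows the universal tests and codes of Hoeffding (1965) and Krichevsky and Trofimov (1981), and we pass between $p$-values and likelihood ratios as in Vovk and Wang (2021). Proving local equilibrium from a bound on Fisher information is an idea from hydrodynamic limits (Guo et al., 1988).

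For known $\boldsymbol\Sigma$, the detection threshold for two equal groups is in Banks et al. (2018). For unknown $\boldsymbol\Sigma$, Verzelen and Arias-Castro (2017) study detection rates, Davis et al. (2021) recover labels when $n\gg p\log n$ and $\Delta\to\infty$, and Bui (2026) gives estimation rates up to constants. None of these gives a sharp testing threshold when $p$ is proportional to $n$.

Our lower bound uses a model with one non-Gaussian direction, which Reimann and Van den Broeck (1996) and Buhot and Gordon (1998) studied by the replica method. We derive its free energy from a theorem of Barbier et al. (2019). Passing from a free energy to indistinguishability by a truncated second moment follows Coja-Oghlan et al. (2018) and W.-K. Chen (2019).

### 1.2 Notation and organization

Assume $n\ge3$ and $p\ge2$, and put $N=n-1$. The centered data are $\mathbf Z=\mathbf A^\top\mathbf X\in\mathbb R^{N\times p}$, where the columns of $\mathbf A$ are an orthonormal basis of $\mathbf 1_n^\perp$. For a nonempty proper subset $C$ of the rows, $\boldsymbol\nu_C$ is the unit vector proportional to $\mathbf A^\top\mathbf 1_C$. We write $\|\cdot\|$ for the Euclidean or operator norm, $h$ for the binary entropy, and $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence between two Bernoulli laws.

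Unless stated otherwise, the algorithm splits all $n$ rows into two clusters. Algorithms and tests ignore a common shift of the rows, so they depend on $\mathbf X$ through $\mathbf Z$.

Section 2 reviews the polar test. Section 3 gives our test and its oracle inequality, Section 4 gives the thresholds, and Section 5 concludes. Proofs are in the appendices.

## 2 Selective tests with an unknown covariance

### 2.1 The polar test

Let $k=\min(N,p)$ and $\mathbf H=(\mathbf Z^\top\mathbf Z)^{1/2}$. Write $\mathbf Z=\mathbf U\mathbf D\mathbf V^\top$, with singular values $d_1>\dots>d_k>0$ and with $\mathbf V$ chosen as a function of $\mathbf H$. Let $\bar{\mathbb P}(\cdot\mid\mathbf H)$ be the law under which $\mathbf U$ is uniform among $N\times k$ matrices with orthonormal columns. Let $\mathcal F$ be generated by $\mathbf H$ and the returned partition. For a statistic $S$ with observed value $S_{\rm obs}$, define
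$$p_S=\bar{\mathbb P}(S\ge S_{\rm obs}\mid\mathcal F).\tag{4}$$
For $p\le n-2$ and $S=T^2$, this is the $p$-value $p_{\rm polar}$ of Chen and Gao. Call $p'$ *conditionally valid* if $\bar{\mathbb P}(p'\le\alpha\mid\mathcal F)\le\alpha$ for all $\alpha$.

**Proposition 2.1.** *In any dimension, $p_S$ is conditionally valid, and every conditionally valid $p$-value is valid. Every exact $p$-value is conditionally valid.*

For a pair among more than two clusters, (4) remains valid if we apply it to the tested rows and also condition on their mean and on the other rows.

### 2.2 Challenges in choosing the statistic

Hotelling's $T^2$ is an increasing function of $\|\mathbf U^\top\boldsymbol\nu_{\hat{\mathcal C}_1}\|$. This length equals one when $p\ge n-1$, so we must look at *which* principal components carry the contrast.

No fixed choice of components suffices. With spherical noise the contrast favors the leading ones, but a mean difference along a direction of small variance can favor the trailing ones. The likelihood ratio depends on the whole spectrum of $\boldsymbol\Sigma$ and on the coordinates of the mean difference in its eigenbasis.

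## 3 A selective $p$-value that matches every exact test

### 3.1 The band statistic

Suppose that $\mathbb R^N$ is split into $B$ orthogonal subspaces, with projections $\boldsymbol\Pi_b$ and dimensions $m_b$. To a unit vector $\boldsymbol\nu$ assign the score
$$\frac{\Gamma(B/2)}{\Gamma(N/2)}\prod_{b=1}^B\frac{\Gamma(m_b/2)}{\Gamma(1/2)}\,\|\boldsymbol\Pi_b\boldsymbol\nu\|^{\,1-m_b}.\tag{5}$$
This is the Dirichlet$(\frac12,\dots,\frac12)$ density divided by the Dirichlet$(\frac{m_1}2,\dots,\frac{m_B}2)$ density, evaluated at the squared lengths. It has mean one when $\boldsymbol\nu$ is uniform on the sphere. We use two decompositions.

* **Coarse.** One subspace is the column space of $\mathbf U$.
* **Fine.** Put $m=\lceil n^{1/3}\rceil$ and $\eta=(d_1-d_k)n^{-2/3}$. Group the indices $j$ by the value of $\lfloor(d_j-d_k)/\eta\rfloor$. Cut each group into consecutive runs of length $m$, with at most one shorter run. Each run is a *band*, and its subspace is spanned by the corresponding columns of $\mathbf U$.

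In both cases we add the orthogonal complement of the column space when $p<N$. The fine decomposition has $B\le2n^{2/3}+2$ parts. Let $S_C^{(0)}$ and $S_C^{(1)}$ be the coarse and fine scores of $\boldsymbol\nu_C$, and set
$$S_C=\frac{S_C^{(0)}+S_C^{(1)}}2,\qquad W=\frac1{n-1}\sum_C\binom n{|C|}^{-1}S_C,\tag{6}$$
where the sum is over nonempty proper subsets. Both have mean one under $\bar{\mathbb P}(\cdot\mid\mathbf H)$.

We write $p_{\rm band}$ for (4) with $S=S_{\hat{\mathcal C}_1}$, and $p_{\rm all}$ for (4) with $S=W$. The first scores the observed split. The second pools evidence from all splits, which matters when the algorithm misassigns observations.

### 3.2 The oracle inequality

Suppose there are two true groups, $C$ and its complement, of sizes $n_1,n_2$ and with mean difference $\boldsymbol\delta$. Let $\kappa$ be the condition number of $\boldsymbol\Sigma$, and put
$$\Delta^2=\boldsymbol\delta^\top\boldsymbol\Sigma^{-1}\boldsymbol\delta,\qquad\lambda=\frac{n_1n_2}{n^2}\Delta^2,\qquad\lambda_{\rm eff}=\frac{\lambda^2}{\lambda+p/n}.$$

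A competitor who knew the direction $\boldsymbol\Sigma^{-1}\boldsymbol\delta$ would face a one-dimensional problem, so we hide the orientation of the features. Let $\mathbb P_C$ be the law of $\mathbf X\mathbf O$, where $\mathbf O$ is an independent uniform $p\times p$ orthogonal matrix. Let $\mathbb P_*$ be the average of $\mathbb P_C$ over all $C$ of size $n_1$.

**Theorem 3.1 (Oracle inequality).** *There is an absolute constant $c_0$ such that the following holds with*
$$\mathcal R=c_0\,n^{2/3}\{\kappa^2(1+\lambda_{\rm eff})+\log(np)\}.$$
*Take any $n,p,n_1,\boldsymbol\delta,\boldsymbol\Sigma$ and any clustering algorithm. Let $p'$ be any conditionally valid $p$-value, for instance an exact one. It may be designed for these parameters.*

*(a) For every $C$ of size $n_1$,*
$$\mathbb E_C\Big[(\log p_{\rm band}-\log p')_+\ \mathbf 1\big\{\{\hat{\mathcal C}_1,\hat{\mathcal C}_2\}=\{C,C^c\}\big\}\Big]\le\mathcal R.$$

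*(b) Whether or not the algorithm recovers the true groups,*
$$\mathbb E_*\big[(\log p_{\rm all}-\log p')_+\big]\le\mathcal R.$$

Suppose that $\kappa$ and $\lambda_{\rm eff}$ are bounded and $\log p=o(n^{1/3})$. Then (b) gives
$$p_{\rm all}\le e^{o_P(n)}\,p'.$$
In words, if any exact selective test produces exponentially small $p$-values, then ours does too, with an exponent at least as large. Part (a) is the analogue for *conditional power*, the criterion used by Chen and Gao, which concerns data sets where the true groups are recovered.

If the algorithm and $p'$ depend only on distances between observations, averaging over $\mathbf O$ changes nothing. If they also treat the observations symmetrically, both bounds hold at each fixed parameter value.

### 3.3 Why the bands lose so little

Let $L_C$ be the density of $\mathbf U$ given $\mathbf H$ under $\mathbb P_C$, relative to the uniform law. Theorem 3.1 rests on the following bound, which says that the explicit statistic $S_C$ approximates all of these likelihood ratios at once.

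**Proposition 3.2.** *For an absolute constant $c$,*
$$\mathbb E_C\log(L_C/S_C)\le c\,n^{2/3}\{\kappa^2(1+\lambda_{\rm eff})+\log(np)\}.$$

To prove it, we rotate two left singular vectors and the matching right singular vectors by the same angle. The Fisher information for that angle involves *differences* between quantities attached to the two indices. Since Fisher information is nonnegative, these differences nearly have a fixed sign, and their absolute values can be summed by telescoping. A logarithmic Sobolev inequality then bounds the information left inside the bands. No limiting spectral distribution is needed.

## 4 Sharp detection thresholds

We now draw the groups at random. Fix $\omega\in(0,1)$, and let
$$\mathbf X_i=\mathbf m+y_i\boldsymbol\theta+\boldsymbol\Sigma^{1/2}\boldsymbol\varepsilon_i,\qquad\lambda=\boldsymbol\theta^\top\boldsymbol\Sigma^{-1}\boldsymbol\theta=\omega(1-\omega)\Delta^2.\tag{7}$$
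The $\boldsymbol\varepsilon_i$ are standard Gaussian. The $y_i$ are independent copies of a variable $y$ with mean zero and variance one that takes two values, with probabilities $\omega$ and $1-\omega$. We keep $\lambda>0$ fixed and let $p/n\to\gamma$.

Call an algorithm *regular* if its two cluster sizes are fixed in advance and permuting the rows permutes its output. Balanced 2-means is an example.

### 4.1 Spherical noise

**Corollary 4.1.** *Let $\boldsymbol\Sigma=\sigma^2\mathbf I_p$, $\omega=1/2$ and $\gamma\in(0,\infty)$. If $\lambda>\sqrt\gamma$, there is $c>0$ such that $\mathbb P(p_{\rm all}\le e^{-cn})\to1$ after every regular algorithm.*

For $\lambda<\sqrt\gamma$ and an unknown direction of $\boldsymbol\theta$, the two error probabilities cannot both vanish even when $\boldsymbol\Sigma$ is known (Banks et al., 2018). So requiring validity for every $\boldsymbol\Sigma$ does not move this threshold, even when $p>n$.

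### 4.2 An arbitrary covariance

For $0\le t<1$, let $\mathcal D(t)$ be the Kullback–Leibler divergence of the law of $\sqrt t\,y+\sqrt{1-t}\,\varepsilon$ from $\mathcal N(0,1)$, where $\varepsilon$ is an independent standard normal variable. Define
$$\Phi(\lambda,\gamma)=\sup_{0\le s<1}\Big\{\mathcal D\Big(\frac{s\lambda}{1+\lambda}\Big)-\frac12\,\mathrm{kl}\big(\gamma,(1-s)\gamma\big)\Big\},\qquad\lambda^*(\gamma)=\inf\{\lambda:\Phi(\lambda,\gamma)>0\}.\tag{8}$$

**Theorem 4.2 (The minimax threshold).** *Let $\gamma\in(0,1)$. Then $0<\lambda^*<\infty$. Below, infima are over all parameters in (7) with the given $\lambda$.*

*(a) Suppose $\lambda<\lambda^*$. For every sequence of clustering algorithms, with any number of clusters, and of valid $p$-values $p'$,*
$$\limsup_n\ \inf\ \mathbb P(p'\le\alpha)\le\alpha.$$

*(b) Suppose $\lambda>\lambda^*$. Then $\Phi>0$, and after every regular algorithm,*
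$$\inf\ \mathbb P\big(p_{\rm all}\le e^{-n(\Phi-\epsilon)}\big)\to1\quad\text{for every }\epsilon>0.$$

*(c) For every $\lambda$, every sequence of algorithms and valid $p$-values, and every $\epsilon>0$,*
$$\inf\ \mathbb P\big(p'\le e^{-n(\Phi+\epsilon)}\big)\to0.$$

Part (b) places no restriction on the condition number. Parts (a) and (c) allow conservative tests and assume no invariance. Their proofs use only covariance matrices with condition number $(1+\lambda)/(1-\gamma)$.

Put $\mathcal G(s)=-\frac12\{s+\log(1-s)\}$. Let $(d,\chi)=(4,-2)$ if $\omega=1/2$, and $(d,\chi)=(3,\mathbb Ey^3)$ otherwise.

**Proposition 4.3 (The two ends of the threshold curve).**
$$\lambda^*\sim\Big\{\frac{2\,d!\,\gamma}{\chi^2}\min_{0<s<1}\frac{\mathcal G(s)}{s^d}\Big\}^{1/d}\ \text{ as }\gamma\to0,\qquad\log\lambda^*\sim\frac{2h(\omega)}{1-\gamma}\ \text{ as }\gamma\to1.$$

For equal groups, the critical distances $\Delta$ are as follows. The decimals are numerical evaluations and play no part in the proofs.

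| | $\gamma\to0$ | $\gamma=1/2$ | $\gamma\to1$ |
|---|---|---|---|
| $\boldsymbol\Sigma$ known | $2\gamma^{1/4}$ | $1.68$ | $2$ |
| $\boldsymbol\Sigma$ unknown, worst case | $2.72\,\gamma^{1/8}$ | $11.0$ | $2^{(1+o(1))/(1-\gamma)}$ |

**Remark 4.4 (The case $p\ge n$).** Here no finite $\lambda$ guarantees power without a restriction on $\boldsymbol\Sigma$. Let the first $n-1$ columns $\mathbf F$ of $\mathbf X$ be standard Gaussian. Let column $n$ be $m_0\mathbf 1+\mathbf F\boldsymbol\beta+\sqrt\lambda\,\mathbf y+\boldsymbol\varepsilon$, and let any further columns be independent noise. This is model (7), and deleting $\sqrt\lambda\,\mathbf y$ gives a null model. Draw $(m_0,\boldsymbol\beta)$ from $\mathcal N(\mathbf 0,t\mathbf I_n)$. Since $[\mathbf 1,\mathbf F]$ is invertible, the two mixtures merge in total variation as $t\to\infty$.

## 5 Discussion

The conditioning of Chen and Gao, combined with the statistics in (6), adapts to an unknown covariance in any dimension. Theorem 4.2 identifies the loss that no choice of algorithm or test can avoid.

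Several questions remain. First, our results concern the ideal $p$-values (4). The statistic $S_{\hat{\mathcal C}_1}$ needs one singular value decomposition and can replace $T^2$ in the Markov chain algorithm of Chen and Gao, but we do not bound the power lost to a finite chain. Second, $W$ sums over exponentially many splits. The evidence of Davis et al. (2021) suggests that no efficient method reaches the threshold of Theorem 4.2. Third, Theorem 3.1 does not compare tests whose log $p$-values are of smaller order than $\mathcal R$. Finally, our optimality results cover two groups and two clusters. With more clusters, the untested rows carry further information about $\boldsymbol\Sigma$.

## Appendix A. Proofs for Sections 2 and 3

In this appendix $c$ denotes an absolute constant that may change from line to line.

### A.1 Proof of Proposition 2.1

Under the null, multiplying $\mathbf Z$ on the left by an orthogonal matrix preserves its law, fixes $\mathbf H$, and rotates $\mathbf U$. So the null law given $\mathbf H$ is $\bar{\mathbb P}(\cdot\mid\mathbf H)$. A conditional tail probability evaluated at the observed statistic is conditionally super-uniform. Averaging over $\mathbf H$ gives (3).

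Now let $p'$ be exact, and let $\mathcal E$ be the event that a given partition is returned. Then $(\mathbf 1\{p'\le\alpha\}-\alpha)\mathbf 1_{\mathcal E}$ has mean zero for every $\boldsymbol\Sigma$. The null densities are proportional to $\exp\{-\frac12\mathrm{tr}(\boldsymbol\Sigma^{-1}\mathbf H^2)\}$, and $\boldsymbol\Sigma^{-1}$ ranges over an open set. Hence $\mathbf H$ is complete, and the conditional mean given $\mathbf H$ is zero. ∎

### A.2 Proof of Proposition 3.2

The quantity to be bounded is unchanged by scaling, so assume $\mathbf I\preceq\boldsymbol\Sigma\preceq\kappa\mathbf I$. Write $\boldsymbol\nu=\boldsymbol\nu_C$. Before the rotation $\mathbf O$,
$$\mathbf Z=\boldsymbol\nu\boldsymbol\vartheta^\top+\mathbf E\boldsymbol\Sigma^{1/2},\qquad\boldsymbol\vartheta^\top\boldsymbol\Sigma^{-1}\boldsymbol\vartheta=n\lambda,$$
where $\boldsymbol\vartheta=\sqrt{n_1n_2/n}\,\boldsymbol\delta$ and $\mathbf E$ is standard Gaussian.

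Give each pair $(\mathbf u_j,\mathbf v_j)$ of singular vectors an independent random sign. For a standard Gaussian matrix, $\mathbf U,\mathbf V,\mathbf D$ are then independent and $\mathbf U,\mathbf V$ are uniform. In our model, the density $f$ of $(\mathbf U,\mathbf V)$ given $\mathbf D$ is therefore proportional to $e^\ell$, where
$$\ell=\sum_{j=1}^k\Big(-\tfrac12d_j^2a_j+d_jt_j\Big),\qquad a_j=\mathbf v_j^\top\boldsymbol\Sigma^{-1}\mathbf v_j,\qquad t_j=(\mathbf u_j^\top\boldsymbol\nu)(\mathbf v_j^\top\boldsymbol\Sigma^{-1}\boldsymbol\vartheta).$$

The rotation $\mathbf O$ makes $\mathbf V$ uniform and independent of $(\mathbf U,\mathbf D)$. Thus $L_C=\int f\,d\mathbf V=\psi(\mathbf U^\top\boldsymbol\nu)$ for a function $\psi$ on $\mathbb R^k$ that depends on $\mathbf D$. This function is even in each coordinate, so sign conventions do not matter. Moreover, $\log\psi$ is Lipschitz with constant $\Lambda=d_1\sqrt{n\lambda}$, because $\|\boldsymbol\Sigma^{-1}\boldsymbol\vartheta\|\le\sqrt{n\lambda}$.

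The product of the groups $SO(m_b)$ over the bands acts by $(\mathbf U,\mathbf V)\mapsto(\mathbf U\mathbf G,\mathbf V\mathbf G)$. Let $\tilde f$ and $\tilde L$ be the averages of $f$ and $L_C$ over this group. Since $S_C\ge S_C^{(1)}/2$,
$$\log(L_C/S_C)\le\log(L_C/\tilde L)+\log(\tilde L/S_C^{(1)})+\log2.\tag{9}$$
In Steps 1 and 2 we condition on $\mathbf D$, and bars denote expectations under $f$.

*Step 1: Fisher information.* Let $\partial_{ij}$ differentiate with respect to the angle of a simultaneous rotation of columns $i,j$ of $\mathbf U$ and of $\mathbf V$. Put $J_{ij}=\mathbb E_f(\partial_{ij}\ell)^2$.

On $SO(r)$ with $r\ge2$, every smooth positive probability density $g$ satisfies
$$\int g\log g\le\frac3r\sum_{i<j}\int g\,(\partial_{ij}\log g)^2.$$
For $r\ge3$ this follows from the Bakry–Émery criterion with Ricci curvature $(r-2)/2$. For $r=2$ it follows from the inequality on the circle (Bakry et al., 2014, Section 5.7). Tensorize over the bands and apply the result on each orbit. Marginalizing cannot increase divergence, so
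$$\mathbb E_f\log(L_C/\tilde L)\le\mathbb E_f\log(f/\tilde f)\le\sum_{\text{bands }b}\frac3{m_b}\sum_{i<j\text{ in }b}J_{ij}.\tag{10}$$

Direct differentiation gives $\partial_{ij}^2a_i=2(a_j-a_i)=-\partial_{ij}^2a_j$, and likewise for $t_i,t_j$. The uniform measure is invariant under these rotations. Integration by parts therefore gives
$$0\le J_{ij}=-\mathbb E_f\,\partial_{ij}^2\ell=(d_i-d_j)\big\{(d_i+d_j)(\bar a_j-\bar a_i)+2(\bar t_i-\bar t_j)\big\}.\tag{11}$$

*Step 2: telescoping.* Put $\Omega=\max_j\bar a_j-\min_j\bar a_j$ and $T=\sum_j|\bar t_j|$. Let
$$x_l=(d_l+d_{l+1})(\bar a_{l+1}-\bar a_l).$$
By (11), each $x_l+2(\bar t_l-\bar t_{l+1})$ is nonnegative. The weights $d_l+d_{l+1}$ decrease, so Abel's inequality gives $\sum_lx_l\le2d_1\Omega$. Hence
$$\sum_l|x_l|\le\sum_l\{x_l+2(\bar t_l-\bar t_{l+1})\}+4T\le2d_1\Omega+6T.\tag{12}$$

For a band $b$, let $X_b$ be the sum of $|x_l|$ over $l$ with $l,l+1\in b$, and let $T_b=\sum_{j\in b}|\bar t_j|$. If $i<j$ lie in $b$, then $d_i-d_j\le\eta$. Also $2d_j\le d_l+d_{l+1}$ for $i\le l<j$. Therefore
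$$(d_i+d_j)|\bar a_j-\bar a_i|\le X_b+\eta\Omega,\qquad J_{ij}\le\eta(X_b+\eta\Omega+2T_b).$$
Insert this into (10), and use (12), $m_b\le m$ and $N\eta\le md_1$:
$$\mathbb E_f\log(L_C/\tilde L)\le\tfrac32\eta\{m(2d_1\Omega+8T)+N\eta\Omega\}\le12\,m\eta\,(d_1\Omega+T).$$
By Jensen's inequality,
$$\mathbb E\log(L_C/\tilde L)\le24\,n^{-1/3}\,\mathbb E\,\Xi,\qquad\Xi=(d_1-d_k)\Big\{d_1\big(\max_ja_j-\min_ja_j\big)+\sum_j|t_j|\Big\}.\tag{13}$$

*Step 3: the bound $\mathbb E\,\Xi\le c\kappa^2n(1+\lambda_{\rm eff})$.* We have $0\le a_j\le1$, $\sum_j|t_j|\le\sqrt{n\lambda}$ and $d_1\le\sqrt\kappa(\|\mathbf E\|+\sqrt{n\lambda})$. Thus
$$(\mathbb E\,\Xi^2)^{1/2}\le c\kappa(n+p+n\lambda).\tag{14}$$
If $p\le16n(1+\lambda)$, then $1+\lambda\le c(1+\lambda_{\rm eff})$, and (14) suffices.

Suppose instead that $p>16n(1+\lambda)$. Let $\zeta$ be the largest of
$$\|\mathbf Z\boldsymbol\Sigma^{-1}\mathbf Z^\top-p\mathbf I\|,\qquad\kappa^{-1}\|\mathbf Z\mathbf Z^\top-(\mathrm{tr}\,\boldsymbol\Sigma)\mathbf I\|,\qquad\|\mathbf Z\boldsymbol\Sigma^{-1}\boldsymbol\vartheta\|.$$
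For $\mathbf M\succeq0$, Bernstein's inequality and a net of the sphere (Vershynin, 2018) give
$$\mathbb E\|\mathbf E\mathbf M\mathbf E^\top-(\mathrm{tr}\,\mathbf M)\mathbf I\|^2\le c(N\|\mathbf M\|_F^2+N^2\|\mathbf M\|^2).$$
In each of the three quantities, the pure signal term is at most $n\lambda$, and the cross term has mean square at most $cn^2\lambda\le cnp$. So $\mathbb E\zeta^2\le c(np+n^2\lambda^2)$.

The least singular value of $\mathbf E$ exceeds $\sqrt p-\sqrt N-x$ with probability at least $1-e^{-x^2/2}$. Since $\mathbf Z\mathbf Z^\top\succeq\mathbf Z\boldsymbol\Sigma^{-1}\mathbf Z^\top$, it follows that $d_k\ge\sqrt p/4$ with probability at least $1-e^{-p/32}$. Using $\mathbf v_j=\mathbf Z^\top\mathbf u_j/d_j$, we also have
$$d_1(d_1-d_k)\le d_1^2-d_k^2\le2\kappa\zeta,\qquad\Big|a_j-\frac p{\mathrm{tr}\,\boldsymbol\Sigma}\Big|\le\frac{2\kappa\zeta}{d_k^2},\qquad\sum_j|t_j|\le\frac\zeta{d_k}.$$
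Hence $\Xi\le c\kappa^2\zeta^2/p$ when $d_k\ge\sqrt p/4$. By (14), the complementary event contributes at most $c\kappa pe^{-p/64}\le c\kappa$. Finally $n\lambda^2/p\le2\lambda_{\rm eff}$, which completes this step.

*Step 4: the cost of adapting to the band lengths.* Let $\mathbf r=(\|\boldsymbol\Pi_b\boldsymbol\nu\|)_{b\le B}$. The function $\tilde L$ averages $\psi$ over independent uniform directions in the bands. It is thus a function of $\mathbf r$ whose logarithm is $\Lambda$-Lipschitz.

Let $\sigma$ be the uniform law on the positive part of the unit sphere in $\mathbb R^B$. When $\mathbf U$ is uniform, $\mathbf r$ has density $1/S_C^{(1)}$ relative to $\sigma$. So $\varphi(\mathbf r)=\tilde L/S_C^{(1)}$ is a probability density relative to $\sigma$, proportional to $\tilde L\prod_br_b^{m_b-1}$.

Put $\rho=1/\{\sqrt B(N+\Lambda)\}$, and take $\mathbf r'\in\mathbf r+[0,\rho]^B$. Then $1\le\|\mathbf r'\|\le1+\rho\sqrt B\le2$. The vector $\mathbf r'/\|\mathbf r'\|$ is within $\rho\sqrt B$ of $\mathbf r$, and its coordinates are at least $r_b/(1+\rho\sqrt B)$. Therefore
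$$\varphi(\mathbf r'/\|\mathbf r'\|)\ge e^{-(N+\Lambda)\rho\sqrt B}\varphi(\mathbf r)=\varphi(\mathbf r)/e.$$
The cube has volume $\rho^B$. It lies in the positive part of the ball of radius 2, whose volume is at most $2^B$. So these directions have $\sigma$-measure at least $(\rho/2)^B$. Since $\varphi$ integrates to one,
$$\log\varphi(\mathbf r)\le1+B\log\{2\sqrt B(N+\Lambda)\}.$$
The expectation of the right side is at most $cn^{2/3}\log\{\kappa np(1+\lambda)\}$. Combine this with (9), (13), Step 3 and $\lambda\le2\lambda_{\rm eff}+p/n$. ∎

### A.3 Proof of Theorem 3.1

Let $\mathbb P$ be $\mathbb P_C$ or $\mathbb P_*$, and let $L$ be its density of $\mathbf U$ given $\mathbf H$. Extend $\bar{\mathbb P}$ by giving $\mathbf H$ the same law as under $\mathbb P$, so that $L=d\mathbb P/d\bar{\mathbb P}$. Comparison with the model in which $\boldsymbol\delta=\mathbf 0$, using convexity and the chain rule, shows that $\mathbb E\log L\le n\lambda/2$.

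We claim that every $S>0$ with $\bar{\mathbb E}(S\mid\mathbf H)=1$ satisfies
$$\mathbb E(\log p_S-\log p')_+\le\mathbb E\log(L/S)+\log(n\lambda+2)+3.\tag{15}$$

Put $L'=L/\bar{\mathbb E}(L\mid\mathcal F)$ and $S'=S/\bar{\mathbb E}(S\mid\mathcal F)$. Markov's inequality gives $p_S\le1/S'$. The chain rule gives
$$\mathbb E\log(L'/S')\le\mathbb E\log(L/S),\qquad\mathbb E\log L'\le\mathbb E\log L.$$
If $Y\ge0$ and $\mathbb EY\le1$, then $\mathbb E(\log Y)_+\le1$. Applying this to $Y=S'/L'$ gives
$$\mathbb E\{\log(L'/S')\}_+\le\mathbb E\log(L/S)+1.$$

For $0<\epsilon<1$, let $Y_\epsilon=\epsilon(p')^{\epsilon-1}/L'$. Conditional validity implies $\mathbb EY_\epsilon\le1$. With $\epsilon=1/2$, Jensen's inequality gives $\mathbb E\log(1/p')\le n\lambda+2$. Moreover,
$$\log p_S-\log p'\le\log Y_\epsilon+\log(L'/S')+\log(1/\epsilon)+\epsilon\log(1/p').$$
Taking $\epsilon=1/(n\lambda+2)$ proves (15).

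For (a), take $S=S_C$. On the event in (a) we have $p_{\rm band}=p_S$, so Proposition 3.2 applies.

For (b), take $S=W$. Now $L$ is the average of $L_C$ over $|C|=n_1$, and $nW$ exceeds the corresponding average of $S_C$. The log-sum inequality and symmetry give
$$\mathbb E_*\log(L/W)\le\log n+\mathbb E_C\log(L_C/S_C).$$
The logarithmic terms are absorbed by enlarging $c_0$. ∎

## Appendix B. Proofs for Section 4

Constants may now depend on $\omega,\lambda,\gamma$, except where these vary in B.2.

Under $\bar{\mathbb P}(\cdot\mid\mathbf H)$ the centered rows are exchangeable. The output of a regular algorithm is therefore independent of every permutation-invariant statistic. For such algorithms,
$$p_{\rm all}=\bar{\mathbb P}(W\ge W_{\rm obs}\mid\mathbf H)\le1/W_{\rm obs}.\tag{16}$$

### B.1 Proof of Corollary 4.1

Let $p'$ be (4) for the permutation-invariant statistic $S=\|\mathbf A\mathbf u_1\|_1/\sqrt n$. Under $\bar{\mathbb P}$, this is a 1-Lipschitz function of a uniform unit vector, and its mean tends to $\sqrt{2/\pi}$. Its tail at any larger constant is thus exponentially small.

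Under (7) with $\lambda>\sqrt\gamma$, the absolute inner product of $\mathbf u_1$ with the true contrast converges to a constant in $(0,1)$ (Benaych-Georges and Nadakuditi, 2012). Write it as $\sin\phi$ with $0<\phi<\pi/2$. The remainder of $\mathbf u_1$ has a uniform direction, so $S\to\mathbb E|\sin\phi+\varepsilon\cos\phi|$ in probability.

This limit equals $\sqrt{2/\pi}$ at $\phi=0$, and its derivative is $\cos\phi\;\mathbb E[\varepsilon^2\mathbf 1\{|\varepsilon|\le\tan\phi\}]>0$. So $p'$ is exponentially small with probability tending to one. Apply Theorem 3.1(b) conditionally on the group sizes. By (16), $p_{\rm all}$ is unchanged by the rotation $\mathbf O$, and so is $p'$. ∎

### B.2 The threshold curve and Proposition 4.3

Put $\tau=\lambda/(1+\lambda)$ and $c_\gamma(s)=\frac12\mathrm{kl}(\gamma,(1-s)\gamma)$. We use three facts about $\mathcal D$.

1. We have $\mathcal D(t)=-\frac12\log(1-t)-I(t)$, where $I(t)$ is the mutual information between $y$ and $\sqrt t\,y+\sqrt{1-t}\,\varepsilon$. The function $I$ increases from $0$ to $h(\omega)$.
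2. The function $\mathcal D$ is continuous and strictly increasing. Indeed, it is positive for $t>0$, and the Gaussian logarithmic Sobolev inequality gives $\mathcal D(st)\le s\mathcal D(t)$ for $s\le1$.
3. As $t\to0$, $\mathcal D(t)\sim\chi^2t^d/(2\,d!)$. To see this, expand the density ratio in Hermite polynomials as $1+t^{d/2}\{\chi\,\mathrm{He}_d/d!+o_{L^2}(1)\}$. Then use that $(x\log x-x+1)/(x-1)^2$ is bounded and tends to $1/2$ as $x\to1$.

By the second fact, $\Phi>0$ exactly when $\tau>\tau^*=\inf_{0<s<1}\mathcal D^{-1}(c_\gamma(s))/s$. Moreover,
$$\lambda<\lambda^*\quad\Longrightarrow\quad\mathcal D(\tau s)<c_\gamma(s)\ \text{ for all }s\in(0,1).\tag{17}$$
Pinsker's inequality $c_\gamma(s)\ge\gamma^2s^2$ and the third fact give $\tau^*>0$. The first fact gives $\mathcal D(s)-c_\gamma(s)\to\infty$ as $s\to1$, so $\tau^*<1$.

*The limit $\gamma\to0$.* Uniformly in $s$,
$$c_\gamma(s)=\gamma\mathcal G(s)+(1-\gamma)\,\mathcal G\Big(\frac{-\gamma s}{1-\gamma}\Big)=\gamma\mathcal G(s)\{1+O(\gamma)\}.$$
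For $\tau=(x\gamma)^{1/d}$ with $x$ fixed, $\mathcal D(\tau s)\sim\chi^2x\gamma s^d/(2\,d!)$ uniformly in $s$. Comparing the two expressions proves the first claim.

*The limit $\gamma\to1$.* Here and below, put
$$w=\frac{1-\gamma}{1+\lambda},\qquad u=1-w,\qquad I_0=\tfrac12\mathrm{kl}(\gamma,u)=\frac{1-\gamma}2\log(1+\lambda)+\frac\gamma2\log\frac\gamma u.$$
The substitution $s=(1-\gamma)q/(1-\gamma q)$, a bijection of $[0,1)$, gives
$$c_\gamma(s)=\gamma\mathcal G(q)-\mathcal G(\gamma q),\qquad\mathcal D(\tau s)-c_\gamma(s)=\tfrac\gamma2\log(1-q)-\tfrac12\log(1-uq)-I(\tau s).\tag{18}$$
The two logarithmic terms together have maximum $I_0$ over $q$. If $(1-\gamma)\log(1+\lambda)=2h(\omega)+2\epsilon$, then $\Phi\ge I_0-h(\omega)>0$ for $\gamma$ near one.

Suppose instead that $(1-\gamma)\log(1+\lambda)=2h(\omega)-2\epsilon$. Choose $t_0<1$ with $I(t_0)\ge h(\omega)-\epsilon$. Then the second expression in (18) is nonpositive when $\tau s\ge t_0$.

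For $t=\tau s\le t_0$, it suffices to show $\mathcal D(t)\le c_\gamma(t)$, since $c_\gamma$ increases. On a fixed small interval $[0,t_1]$ this follows from Pinsker's inequality and the third fact. On $[t_1,t_0]$ it holds for $\gamma$ near one, because $c_\gamma\to\mathcal D+I$ uniformly there. So $\Phi=0$. ∎

### B.3 The least favorable mixture

Draw $\mathbf e$ uniformly from the unit sphere of $\mathbb R^p$. In (7) take
$$\mathbf m=\mathbf 0,\qquad\boldsymbol\theta=a\mathbf e\ \text{ with }a=\sqrt{w\lambda},\qquad\boldsymbol\Sigma=\mathbf I-u\,\mathbf e\mathbf e^\top.$$
Call the resulting law $\mathbb P_1$, and let $\mathbb P_0$ be the standard Gaussian law. Given $\mathbf e$, a row is standard Gaussian orthogonally to $\mathbf e$. Its coordinate along $\mathbf e$ is $\xi=ay+\sqrt w\,\varepsilon$, which has variance $1-\gamma$.

Let $g$ be the density of $\xi$ relative to $\mathcal N(0,1)$. It is smooth and positive, and it is bounded because $w<1$. For $j$ rows, put
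$$\mathcal L_j=\frac{d\mathbb P_1}{d\mathbb P_0}=\mathbb E_{\mathbf e}\prod_{i\le j}g(\mathbf X_i^\top\mathbf e),\qquad F_j=\mathbb E_1\log\mathcal L_j.$$

Let $\mathcal K(q)$ be the divergence from $\mathcal N(0,1)$ of $\sqrt q\,\xi+\sqrt{1-q}\,\varepsilon'$, with $\varepsilon'$ an independent standard normal variable. This variable has variance $1-\gamma q$. With $s$ as in (18), it follows that
$$\mathcal K(q)=\mathcal D(\tau s)+\mathcal G(\gamma q),\qquad\mathcal K(q)-\gamma\mathcal G(q)=\mathcal D(\tau s)-c_\gamma(s).\tag{19}$$

Write $\langle\cdot\rangle_j$ for expectation over independent draws $\mathbf e,\mathbf e'$ from the posterior given $j$ rows, and let $\hat g_j(\mathbf x)=\langle g(\mathbf x^\top\mathbf e)\rangle_j$. With $\phi_p$ the standard Gaussian measure,
$$F_{j+1}-F_j=\mathbb E_1\int\hat g_j\log\hat g_j\,d\phi_p\in[0,\mathcal K(1)].\tag{20}$$
These increments are nondecreasing, because $\hat g_j(\mathbf x)$ is a martingale in $j$.

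We use the following special case of Theorem 1 of Barbier et al. (2019). For a function $\pi$, write $\pi_q(x)=\mathbb E\,\pi(\sqrt q\,x+\sqrt{1-q}\,\varepsilon')$.

> Let $\mathbf v,\mathbf x_1,\dots,\mathbf x_M$ be independent $\mathcal N(\mathbf 0,\mathbf I_p)$ vectors, with $M/p\to\beta_0\in(0,\infty)$. Given these, let $Y_i$ be independent Bernoulli variables with means $\pi(\mathbf x_i^\top\mathbf v/\sqrt p)$, where $\pi:\mathbb R\to(0,1)$ is smooth. Then the conditional entropy satisfies
> $$-p^{-1}\mathrm{Ent}(Y\mid\mathbf x)\to\sup_{0\le q<1}\big\{-\beta_0\,\mathbb E\,h(\pi_q(\varepsilon))-\mathcal G(q)\big\}.$$

Here we evaluated their inner infimum for the Gaussian prior: $\inf_{r\ge0}\frac12\{r-\log(1+r)-rq\}=-\mathcal G(q)$.

**Proposition B.1.** *If $j/p\to\beta\in(0,\infty)$, then $F_j/p\to\sup_{0\le q<1}\{\beta\mathcal K(q)-\mathcal G(q)\}$. Moreover, $n^{-1}\log\mathcal L_n\to\Phi$ in $\mathbb P_1$-probability.*

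*Proof.* We realize $\mathbb P_1$ by rejection sampling. Fix $\epsilon>0$ with $\epsilon g\le1/2$. Apply the quoted theorem with $\pi=\epsilon g$ and $M=\lfloor j/\epsilon\rfloor$.

Replace $\mathbf v/\sqrt p$ by $\mathbf e=\mathbf v/\|\mathbf v\|$. Under the natural coupling each $Y_i$ changes with probability $o(1)$, so the conditional entropy changes by at most $Mh(o(1))=o(p)$. The $Y_i$ are now independent Bernoulli$(\epsilon)$ variables, independent of $\mathbf e$. Since $\mathcal K(q)=\mathbb E[g_q(\varepsilon)\log g_q(\varepsilon)]$, we have, uniformly in $q$,
$$h(\epsilon)-\mathbb E\,h(\epsilon g_q(\varepsilon))=\epsilon\mathcal K(q)+O(\epsilon^2).$$
The mutual information therefore satisfies
$$\lim I(Y;\mathbf x)/p=\sup_q\{\beta\mathcal K(q)-\mathcal G(q)\}+O(\epsilon).$$

Given $Y$, the $j'=\sum_iY_i$ accepted rows have law $\mathbb P_1$. Given also $\mathbf e$, the rows are independent, and each rejected row has density ratio $(1-\epsilon g)/(1-\epsilon)$, whose divergence is $O(\epsilon^2)$. The chain rule and convexity give
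$$0\le I(Y;\mathbf x)-\mathbb EF_{j'}\le O(M\epsilon^2).$$
By (20), $\mathbb E|F_{j'}-F_j|=O(\sqrt j)$. Letting $p\to\infty$ and then $\epsilon\to0$ proves the first claim. By (19), $F_n/n\to\Phi$.

Given $\mathbf e$ the rows are independent, and by rotation invariance the law of $\mathcal L_n$ does not depend on $\mathbf e$. The Efron–Stein inequality and the boundedness of $g$ give
$$\mathrm{Var}_1(\log\mathcal L_n)\le n\,\mathbb E_1\int\hat g_{n-1}\log^2\hat g_{n-1}\,d\phi_p=O(n).\qquad∎$$

### B.4 Proof of Theorem 4.2(a) and (c)

When all rows have the same mean, averaging (3) over the tested pair gives $\mathbb P(p'\le\alpha)\le\alpha$. This extends to mixtures of such laws. Part (c) follows from Proposition B.1 and
$$\mathbb P_1\big(p'\le e^{-n(\Phi+\epsilon)}\big)\le\mathbb P_1\big(\mathcal L_n>e^{n(\Phi+\epsilon/2)}\big)+e^{-n\epsilon/2}.$$

For (a), consider the null mixture whose rows are $\mathcal N(\mathbf 0,\mathbf I-\gamma\mathbf e\mathbf e^\top)$ given a uniform $\mathbf e$. Let $g_0$ be the density of $\mathcal N(0,1-\gamma)$ relative to $\mathcal N(0,1)$. Let $\mathcal M$ be defined as $\mathcal L=\mathcal L_n$ is, with $g_0$ in place of $g$. It suffices to prove $\mathbb E_0|\mathcal L-\mathcal M|\to0$.

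Put $R=\mathbf e^\top\mathbf e'$. For $f_1,f_2\in\{g,g_0\}$ with orthonormal Hermite coefficients $f_{1,l},f_{2,l}$,
$$\Theta_{f_1f_2}(R):=\int f_1(\mathbf x^\top\mathbf e)f_2(\mathbf x^\top\mathbf e')\,d\phi_p=\sum_lf_{1,l}f_{2,l}R^l=1+\tfrac12\gamma^2R^2+O(|R|^3).\tag{21}$$

*Step 1: the posterior overlap vanishes.* By (17) and (19), $\mathcal K/\mathcal G<\gamma$ on $(0,1)$. This ratio tends to $\gamma^2$ at zero and to $0$ at one. So $\beta\mathcal K\le\mathcal G$ for some $\beta>1/\gamma$, and Proposition B.1 gives $F_{\lfloor\beta p\rfloor}=o(p)$. The increments in (20) are nondecreasing, so $F_{n+1}-F_n\to0$.

Since $g$ is bounded, this implies $\mathbb E_1\int(\hat g_n-1)^2d\phi_p\to0$. By (21), the integral equals $\langle\Theta_{gg}(R)\rangle_n-1$. Each $\langle R^l\rangle_n=\|\langle\mathbf e^{\otimes l}\rangle_n\|^2$ is nonnegative, so the integral is at least $\frac12\gamma^2\langle R^2\rangle_n$. Hence $\rho_n=(\mathbb E_1\langle R^2\rangle_n)^{1/4}\to0$.

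Let $\mathcal E$ be the event $\langle\mathbf 1\{|R|>\rho_n\}\rangle_n\le\rho_n$. By Markov's inequality, $\mathbb P_1(\mathcal E^c)\le\rho_n$.

*Step 2: two second moments.* Now let $\mathbf e,\mathbf e'$ be independent and uniform, and put $v=(1-\gamma)^{-1/2}$. The even moments of $\sqrt pR$ are at most the Gaussian ones. So $\mathbb Ee^{xpR^2/2}\le(1-x)^{-1/2}$ for $0\le x<1$. By the definition of $\mathcal E$ and (21),
$$\mathbb E_0[\mathcal L^2\mathbf 1_{\mathcal E}]\le(1-\rho_n)^{-1}\,\mathbb E\big[\Theta_{gg}(R)^n\mathbf 1\{|R|\le\rho_n\}\big]\le v+o(1).$$
Also $\Theta_{g_0g_0}(R)=(1-\gamma^2R^2)^{-1/2}\le(1-R^2)^{-\gamma^2/2}$, and $R^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$. A Beta integral gives $\mathbb E_0\mathcal M^2\le v+o(1)$.

*Step 3: the cross moment.* Under $\mathbb P_1$, let $\mathbf e$ be the true direction. For fixed $K>0$, set
$$\mathcal M_K=\mathbb E_{\mathbf e'}\Big[\mathbf 1\{|\mathbf e^\top\mathbf e'|\le K/\sqrt p\}\prod_ig_0(\mathbf X_i^\top\mathbf e')\Big]\le\mathcal M.$$
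By (21), $\mathbb E_1\mathcal M_K\to\mathbb E[e^{\gamma\varepsilon^2/2}\mathbf 1\{|\varepsilon|\le K\}]$. This limit increases to $v$ as $K\to\infty$.

To bound the second moment of $\mathcal M_K$, fix $\mathbf e',\mathbf e''$ that satisfy the constraint. The function $g_0$ and its first two derivatives are bounded. So the second derivative of $g_0(\mathbf x^\top\mathbf e')g_0(\mathbf x^\top\mathbf e'')$ in the direction $\mathbf e$ is $O(K^2/p)$. Replacing the coordinate $\xi$ by a standard normal variable, which has the same mean, thus changes its expectation by $O(K^2/p)$. Since $\Theta_{g_0g_0}\ge1$,
$$\mathbb E_1\mathcal M_K^2\le\{1+O(K^2/p)\}^n\,\mathbb E_0\mathcal M^2=O(1).$$
Therefore $\mathbb E_1[\mathcal M_K\mathbf 1_{\mathcal E^c}]\to0$, and $\mathbb E_0[\mathcal L\mathcal M\mathbf 1_{\mathcal E}]=\mathbb E_1[\mathcal M\mathbf 1_{\mathcal E}]\ge v-o(1)$.

Steps 2 and 3 give $\mathbb E_0(\mathcal L\mathbf 1_{\mathcal E}-\mathcal M)^2\to0$. Since $\mathbb E_0[\mathcal L\mathbf 1_{\mathcal E^c}]\le\rho_n$, part (a) follows. ∎

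### B.5 Proof of Theorem 4.2(b)

Let $W^{(0)}$ be the sum in (6) with $S_C^{(0)}$ in place of $S_C$, so that $W\ge W^{(0)}/2$. It is invariant under invertible affine maps of the features. Its law under (7) is therefore the same for all parameters with the given $\lambda$, and we may work under $\mathbb P_1$. By (16) and Proposition B.1, it suffices to prove
$$\log W^{(0)}\ge\log\mathcal L-o_P(n).$$

Write $\mathcal L=\sum_{\mathbf y'}\mathbb P(\mathbf y')\mathcal L^{\mathbf y'}$, where $\mathcal L^{\mathbf y'}$ is the likelihood ratio given the labels $\mathbf y'$. Let $C(\mathbf y')$ be the set of positive labels, and let $\mathbf y$ be the true labels.

*Step 1: the score of the true split.* After a rotation of the features, $\mathbf X=[\boldsymbol\xi,\mathbf F]$, where $\mathbf F$ is standard Gaussian and independent of $(\mathbf y,\boldsymbol\xi)$. Projecting off the columns of $\mathbf F$ multiplies the limiting normalized inner products among $\mathbf 1,\mathbf y,\boldsymbol\xi$ by $1-\gamma$.

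Let $\mathbf P^\perp$ project off the columns of $\mathbf X$. It follows that, in probability,
$$\|\mathbf P^\perp\mathbf y\|^2/n\to(1-\gamma)(1-\tau)=w,\qquad\|\mathbf U^\top\boldsymbol\nu_{C(\mathbf y)}\|^2\to u.$$
Stirling's formula in (5) then gives $n^{-1}\log S^{(0)}_{C(\mathbf y)}\to I_0$.

*Step 2: the likelihood of the true split.* Completing the square gives
$$\mathcal L^{\mathbf y}=w^{-n/2}\exp\Big(\frac{a^2\|\mathbf y\|^2}{2u}\Big)\,\mathbb E_{\mathbf e}\exp\Big(-\frac u{2w}\Big\|\mathbf X\mathbf e-\frac au\mathbf y\Big\|^2\Big).$$
Scaling $\mathbf e$ by a factor in $[1,1+1/n]$ changes the last exponent by $O_P(1)$, uniformly in $\mathbf e$. The resulting shell has volume at least $A_p/n$, where $A_p=(2\pi e/p)^{p/2}e^{o(n)}$ is the area of the unit sphere. Enlarging the shell to $\mathbb R^p$ bounds the last expectation by
$$e^{O_P(1)}\,\frac n{A_p}\Big(\frac{2\pi w}u\Big)^{p/2}\det(\mathbf X^\top\mathbf X)^{-1/2}\exp\Big(-\frac{a^2\|\mathbf P^\perp\mathbf y\|^2}{2wu}\Big).$$

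By Step 1, the two exponents containing $a^2$ cancel up to $o_P(n)$. Gram–Schmidt writes the determinant as $\|\boldsymbol\xi\|^2$ times independent $\chi^2_{n-1},\dots,\chi^2_{n-p+1}$ variables. So
$$n^{-1}\log\det(\mathbf X^\top\mathbf X/n)\to-\gamma-(1-\gamma)\log(1-\gamma).$$
Collecting terms,
$$n^{-1}\log\mathcal L^{\mathbf y}\le\frac\gamma2\log\frac\gamma u+\frac{1-\gamma}2\log\frac{1-\gamma}w+o_P(1)=I_0+o_P(1).$$

*Step 3: summing over splits.* Fix $\epsilon>0$. Call $\mathbf y'$ good if it is not constant and $\mathcal L^{\mathbf y'}\le e^{n\epsilon}S^{(0)}_{C(\mathbf y')}$. By Steps 1 and 2, the true labels are good with probability tending to one. Hence, with probability tending to one, the posterior gives the good labels mass at least $1/2$.

Exchangeability gives $\mathbb P(\mathbf y')\le\binom n{|C(\mathbf y')|}^{-1}$. On the event just described,
$$\mathcal L\le2\sum_{\mathbf y'\text{ good}}\mathbb P(\mathbf y')\,\mathcal L^{\mathbf y'}\le2n\,e^{n\epsilon}\,W^{(0)}.$$
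Since $\epsilon$ is arbitrary, the proof is complete. ∎
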